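# The price of matching the best-tuned step size in gradient descent and accelerated stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Step size selection rules are usually judged against the same method run with the best constant step size for each problem. We determine the oracle cost of meeting this standard within $\varepsilon$ on all $L$-smooth convex problems, in arbitrary dimension, for step sizes up to $1/L$. Let $D$ bound the distance to a solution, and put $N=\sqrt{LD^2/\varepsilon}$. For $T$ steps of gradient descent tuned over a uniform grid of $H\le\infty$ step sizes, with $\log N\lesssim T\le N^2$, the cost is, up to logarithmic factors,
$$\min\{HT,\ (H^2TN)^{1/3},\ (TN)^{1/2},\ (TN^3)^{1/5}\}.$$
Thus grid search is optimal at high accuracy, and a new tuning algorithm beats it at lower accuracy. Momentum changes the answer. Consider Acc-Prox-SVRG with momentum at least $2/3$, or FISTA-Prox-SVRG, with epochs of length $\gtrsim\log N$, on $n\le N^2/\mathrm{polylog}\,N$ components. Matching $O(\log^3N)$ inner steps tuned over $(0,1/L]$ costs $\tilde\Theta(\sqrt n\,N)$ calls, as much as solving a worst-case problem.

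**Keywords:** Step size selection; Grid search; Oracle complexity; Accelerated gradient method; Variance reduction; Convex optimization

## 1. Introduction

Gradient methods and their accelerated stochastic variants are standard tools in signal processing and machine learning. Their performance depends on a step size, which users often choose by trying several values on the problem at hand.

Many rules aim to remove this search. Tan et al. [1] applied the Barzilai-Borwein formula [2] to SVRG. Yang et al. [3] applied it to Nitanda's Acc-Prox-SVRG [4] and to FISTA-Prox-SVRG, their variant with FISTA momentum [5]. In their experiments the rule did as well as the best-tuned constant step.

The theory of adaptive methods addresses a different benchmark, the worst-case bound of a tuned method. That bound can be recovered in many settings [6–9]. Carmon and Hinder [10], Khaled and Jin [11], and Attia and Koren [12] studied when noise prevents this. Gupta and Roughgarden [13] studied learning a step size from sample problems.

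The experimental benchmark is the tuned method's *actual* performance on each problem, which can be far better than its worst-case bound. On quadratics, conjugate gradients meets it for every step size and momentum. We know of no earlier determination of its cost for general smooth convex functions.

This paper makes three contributions.

(i) We give an algorithm that matches best-tuned gradient descent on every problem. It approximates a coarse family of runs without executing most of their steps, then accelerates near the span of their endpoints (Theorem 1).

(ii) We prove that no randomized first-order algorithm does better, up to logarithmic factors, when $\log N\lesssim T\le N^2$ (Theorem 2). At the cost of about one run, the best possible excess error over the tuned run is $LD^2T^{-8/3+o(1)}$.

(iii) For the accelerated methods of [3,4], under the restrictions in the abstract, we prove that matching the best step in $(0,1/L]$ is as hard as worst-case optimization (Theorem 3).

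Section 2 defines the problem. Sections 3 and 4 present the algorithm and its optimality. Section 5 treats momentum, and Section 6 concludes. Proofs are in Appendix A.

## 2. Problem formulation and background

We consider
$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $F$ has a minimizer within distance $D$ of the starting point $w_0$.

There is no nonsmooth regularizer, and strong convexity is not assumed. One oracle call returns $f_i(w)$ and $\nabla f_i(w)$. The methods being tuned have the form
$$w_{k+1}=v_k-\eta G_k,\qquad v_{k+1}=w_{k+1}+\beta_k(w_{k+1}-w_k),\qquad v_0=w_0,\tag{2}$$
$$G_k=\nabla F_{I_k}(v_k)-\nabla F_{I_k}(\tilde w)+\nabla F(\tilde w).$$
Here $F_{I_k}$ is the average over a mini-batch of size $b$, the snapshot $\tilde w$ is one of $w_0,\dots,w_k$, and the $\beta_k\in[0,1]$ are fixed in advance. Ending an epoch corresponds to $\beta_k=0$. Gradient descent is the case $n=1$, $\beta_k\equiv0$.

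The step size ranges over $\mathcal H=\{j/(HL):1\le j\le H\}$, or over $\mathcal H=(0,1/L]$ when $H=\infty$. We write $w_k^\eta$ for the iterates with step $\eta$.

**Definition 1.** The *price of tuning* $\mathcal Q$ is the least number of oracle calls with which a randomized algorithm can, for every $d$ and every problem satisfying Assumptions 1 and 2, return with probability at least $1/2$ a point $\hat w$ such that
$$F(\hat w)\le\inf_{\eta\in\mathcal H}\mathbb E\min_{k\le T}F(w_k^\eta)+\varepsilon.\tag{3}$$
The algorithm knows $n,L,D,T,\varepsilon,\mathcal H$ and the method (2).

By rescaling, $L,D,\varepsilon$ enter only through $N=\sqrt{LD^2/\varepsilon}\ge2$. Nesterov's method [14] gives $\mathcal Q=O(N)$ for $n=1$. In general, the method of [15] reaches expected error $\varepsilon/2$ in $O(n\log N+\sqrt nN)$ calls, which also bounds $\mathcal Q$.

The symbols $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log N$.

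## 3. Algorithm

In this section $n=1$, $\beta_k\equiv0$, $L=D=1$ and $w_0=0$. An integer $K$ sets the resolution.

### 3.1. Skipping along a run

Let $J_h(x)=\arg\min_u\{F(u)+\|u-x\|^2/(2h)\}$. After its first $K$ steps, gradient descent stays close to the gradient flow. Long proximal steps follow that flow more cheaply.

**Algorithm 1** Skip$(\eta,K)$.

1. Run $\min\{K,T\}$ gradient steps of size $\eta$. Call the result $x$, and set $a=K$.
2. While $a<T$:
   - Set $a'=\min\{2a,T\}$ and $h=\eta(a'-a)/K$.
   - Repeat $K$ times: replace $x$ by a point within $K^{-2}$ of $J_h(x)$, computed by Nesterov's method.
   - Set $a=a'$.
3. Return $x$.

### 3.2. Acceleration near a known subspace

Restarting an accelerated method from every approximate endpoint would be too expensive. Algorithm 2 handles all endpoints together. It combines acceleration by cuts, as in Lan's bundle-level method [16], with a center-of-gravity rule. Below, $\Pi_E$ is the orthogonal projector onto $E$.

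**Algorithm 2** Polish$(E,r)$.

1. Set $B=\lceil\dim E+1+rN\rceil$. If $B\ge N$, run Nesterov's method to accuracy $\varepsilon$ and stop.
2. Set $\theta=1/B$, $\delta=\sqrt B/N$, $q=\lceil CB\ln(eN)\rceil$ and $\gamma=\delta/\sqrt{2\ln(2q)}$. Let $\pi$ be the centered Gaussian with covariance $\Pi_E+\gamma^2\Pi_{E^\perp}$. Set $x=0$.
3. For $\Delta=2^j\varepsilon$, with $j=\lceil\log_2(1/\varepsilon)\rceil,\dots,0$, set $Z=\mathbb R^d$ and repeat $2B+q$ times:
   - Let $v$ be the mean of $\pi$ conditioned on $Z$.
   - Set $y=(1-\theta)x+\theta v$ and $g=\nabla F(y)$. If $g=0$, return $y$.
   - Set $x^+=y-\theta\delta g/\|g\|$.
   - If $F(x^+)\le F(x)-\theta\Delta/2$, replace $x$ by $x^+$. Otherwise replace $Z$ by $Z\cap\{z:\langle g,z-v\rangle\le0\}$.
4. Return $x$.

### 3.3. The tuning algorithm

**Algorithm 3** Tune$(K)$.

1. Choose one point of $\mathcal H$ from each interval $((1+1/K)^{-j-1},(1+1/K)^{-j}]$, $j\ge0$, that meets $\mathcal H\cap(1/(KT),1]$.
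2. Let $E$ be the span of Skip$(\eta,K)$ over the chosen points.
3. Return Polish$(E,\,11\ln(eT)/K)$.

## 4. Convergence analysis

The three lemmas use the normalization of Section 3.

**Lemma 1.** For $\eta,\eta'\in(0,1]$ and $k\ge1$,
$$\eta\|\nabla F(w_k^\eta)\|\le\frac2k,\qquad\|w_T^\eta-w_T^{\eta'}\|\le(3+2\ln T)\frac{|\eta-\eta'|}{\eta}.$$

**Lemma 2.** Algorithm 1 returns a point within $6(1+\log_2T)/K$ of $w_T^\eta$. It uses $O(\min\{T,\sqrt{KT}\}\log^2(2KT))$ calls.

**Lemma 3.** Algorithm 2 uses $\tilde O(\dim E+1+rN)$ calls. Its output satisfies $F(\hat w)\le F(x^\circ)+\varepsilon$ for every $x^\circ$ with $\|x^\circ\|\le2$ and $\operatorname{dist}(x^\circ,E)\le r$.

The cost in Lemma 3 is additive in $\dim E$, which is essential. Define
$$\Phi=\min\{HT,\ (H^2TN)^{1/3},\ (TN)^{1/2},\ (TN^3)^{1/5}\}.\tag{4}$$

**Theorem 1.** For gradient descent and $1\le T\le N^2$, Algorithm 3 with a suitable $K$ satisfies (3) deterministically in $\tilde O(\Phi)$ calls.

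**Theorem 2.** For gradient descent and $C\ln N\le T\le N^2$, we have $\mathcal Q\ge c\Phi$. This holds even on problems where some $\eta\in\mathcal H\cap[1/(2L),1/L]$ reaches an $\varepsilon$-optimal point within $T$ steps.

In the hard problems, the first step records $\eta$ as a direction in a plane. The run then collects hidden information along that direction. One direction leads to the solution, and it looks like all the others until half of its information has been collected.

**Corollary 1.** Consider gradient descent.

(a) If $H<\infty$, $N\ge HT\max\{H,T\}$ and $T\ge C\ln N$, then $\mathcal Q=\Theta(HT)$. Exhaustive grid search is optimal up to a constant factor.

(b) If $H=\infty$, then $\tilde O(T)$ calls suffice for $\varepsilon=LD^2T^{-8/3}$. For $\varepsilon=LD^2T^{-p}$ with fixed $p>8/3$, at least $T^{1+\Omega(1)}$ calls are necessary as $T\to\infty$.

Both statements follow by comparing the four terms in (4).

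## 5. Acc-Prox-SVRG and FISTA-Prox-SVRG

Lemma 1 rests on the nonexpansiveness of gradient steps, which also underlies the stability results of [17]. Attia and Koren [18] showed that Nesterov's method can instead amplify perturbations exponentially, by alternating between flat and curved regions. We use their mechanism to amplify a signal that only one step size receives.

**Theorem 3.** Let $N\ge C$, $n\le cN^2/\ln^{12}N$ and $T\ge C\ln^3N$. Suppose that $\beta_k\ge2/3$ for $10\le k\le100\ln N$. For every mini-batch size and snapshot schedule,
$$\mathcal Q\ge\frac{c\min\{H,\sqrt nN\}}{\ln^6N}.$$
In particular, $\mathcal Q=\tilde\Theta(\sqrt nN)$ when $H=\infty$. On each hard problem, some $\eta\in\mathcal H\cap[0.99/L,1/L]$ reaches an $\varepsilon$-optimal point within $C\ln^3N$ steps, whichever mini-batches are drawn.

If the first epoch is longer than $1+100\ln N$, the momentum condition holds for FISTA-Prox-SVRG. It also holds for Acc-Prox-SVRG with the choice $\beta=(b-2)/(b+2)$ of [3,4] and $b\ge10$. A tuned run that fits in one epoch costs $n+O(b\log^3N)$ calls.

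**Table 1.** Price of tuning over $(0,1/L]$, up to logarithmic factors, under the conditions of Theorems 2 and 3.

| Method being tuned | Length of the tuned run | Price |
|---|---|---|
| Gradient descent | $C\ln N\le T\le N^{1/3}$ | $(TN)^{1/2}$ |
| Gradient descent | $N^{1/3}\le T\le N^2$ | $(TN^3)^{1/5}$ |
| FISTA | $T\ge C\ln^3N$ | $N$ |
| Acc-Prox-SVRG, FISTA-Prox-SVRG | $T\ge C\ln^3N$ | $\sqrt nN$ |

## 6. Conclusion

On smooth convex problems, no step size rule can always match the best-tuned step to high accuracy at the cost of one run. For gradient descent, (4) gives the cost up to logarithms. With momentum, knowing that an excellent step size exists gives essentially no advantage over worst-case optimization.

These are oracle bounds, and the hard problems have high dimension. For fine grids, their good step sizes occupy narrow windows. This is unavoidable, since random search finds a wide window quickly. The results therefore do not contradict the experiments in [3]. Strong convexity, nonsmooth regularizers and steps above $1/L$ are not treated here.

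## Appendix A

### A1. Proof of lemmas

**Proof of Lemma 1.** Write $g_k=\nabla F(w_k^\eta)$. Cocoercivity gives $\|g_k-g_{k+1}\|^2\le\eta\langle g_k-g_{k+1},g_k\rangle$. Hence
$$\|g_k\|^2-\|g_{k+1}\|^2\ge\langle g_k-g_{k+1},g_k\rangle\ge0.\tag{A.1}$$
For $1\le j\le k$, the descent lemma and the standard rate of gradient descent give
$$\tfrac\eta2(k-j+1)\|g_k\|^2\le F(w_j^\eta)-\min F\le\frac1{2\eta j}.$$
Taking $j=\lceil k/2\rceil$ proves the first claim.

The map $\mathrm{Id}-\eta'\nabla F$ is nonexpansive, so $\|w_T^\eta-w_T^{\eta'}\|\le|\eta-\eta'|\sum_{k<T}\|g_k\|$. The second claim follows from the first and $\|g_0\|\le1$. □

**Proof of Lemma 2.** We use the error estimate for gradient flows of Nochetto, Savaré and Verdi [19], in the following elementary form. Write $D_F(u,x)=F(u)-F(x)-\langle\nabla F(x),u-x\rangle$. If $\dot s=-\nabla F(s)$ and $\dot u=-\nabla F(x)$, convexity gives
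$$\frac{d}{dt}\frac12\|u-s\|^2\le D_F(u,x).\tag{A.2}$$

Start $s$ at $w_a=w_a^\eta$. First let $u$ interpolate gradient descent linearly. On step $k$, (A.1) bounds the right side of (A.2) by
$$D_F(w_{k+1},w_k)\le\eta\langle g_k-g_{k+1},g_k\rangle\le\eta(\|g_k\|^2-\|g_{k+1}\|^2).$$
Integrating and telescoping gives $\|u-s\|\le\sqrt2\,\eta\|g_a\|$.

Next let $u$ interpolate the proximal iterates $x_{k+1}=J_h(x_k)$ from $w_a$, with gradients $\hat g_k$. The right side is now at most
$$D_F(x_k,x_{k+1})\le h\langle\hat g_k-\hat g_{k+1},\hat g_{k+1}\rangle\le\tfrac h2(\|\hat g_k\|^2-\|\hat g_{k+1}\|^2).$$
Hence $\|u-s\|\le h\|g_a\|$. Since $Kh=\eta(a'-a)$ and $a\ge K$, Lemma 1 yields
$$\|J_h^K(w_a)-w_{a'}\|\le(h+\sqrt2\eta)\frac2{\eta a}\le\frac5K.$$
The map $J_h$ is nonexpansive. Each of the at most $1+\log_2T$ rounds therefore adds an error of at most $6/K$.

Each proximal problem has condition number $1+h\le1+T/K$. Its initial distance is at most $\|x-w^*\|=O(\log2T)$, where $w^*$ is the minimizer in Assumption 2. It thus costs $O(\sqrt{1+T/K}\log(2KT))$ calls [14]. Summing proves the claim. □

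**Proof of Lemma 3.** Assume $B<N$, since the other case is immediate. Then $\gamma\le1$, $\theta\delta^2=\varepsilon$ and $r^2/\delta^2\le B$.

We show that a phase starting with $F(x)-F(x^\circ)\le2\Delta$ ends with this gap at most $\Delta$. The first phase satisfies the hypothesis because $F(0)-\min F\le1/2$.

Suppose that the gap stays above $\Delta$. There are then fewer than $2B$ accepted steps, and so at least $q$ cuts. Convexity and smoothness give
$$F(x^+)\le(1-\theta)F(x)+\theta F(x^\circ)+\theta\big(\langle g,v-x^\circ\rangle-\delta\|g\|\big)+\theta\varepsilon/2.$$
Thus every rejected step has $\langle g,v-x^\circ\rangle\ge\delta\|g\|$.

Let $Z$ be the set after $q$ cuts, and let $\nu$ be the Gaussian with mean $x^\circ$ and covariance $\gamma^2\mathrm{Id}$. Each cut excludes $\nu$-mass at most $e^{-\delta^2/2\gamma^2}=1/(2q)$. Hence $\nu(Z)\ge1/2$.

Every halfspace containing the mean of a log-concave distribution has mass at least $1/e$ [20, Lemma 5.12]. Hence $\pi(Z)\le(1-1/e)^q$. Data processing and the formula for Gaussian relative entropy now give
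$$0.2q-1\le\mathrm{KL}(\nu\|\pi)\le B\ln(1/\gamma)+2+B\ln(2q).$$
Since $1/\gamma\le N\sqrt{2\ln(2q)}$, this is false when the constant in $q$ is large enough. There are $O(\log N)$ phases, each using $O(q)$ calls. □

### A2. Proof of Theorem 1

Put $\Psi(K)=\min\{H,K\}\min\{T,\sqrt{KT}\}$. Since $\Psi(1)=\sqrt T\le N$, the equation $K\Psi(K)=N$ has a unique solution $K^*\ge1$. Solving its four cases gives
$$\Psi(K^*)=N/K^*=\Phi\ge\sqrt T.\tag{A.3}$$

Take $K=\lceil K^*\rceil$. Algorithm 3 chooses $\tilde O(\min\{H,K\})$ step sizes. If $\eta\le1/(KT)$, then $\|w_T^\eta\|\le1/K$. Every other $\eta\in\mathcal H$ is within $\eta/K$ of a chosen step. By Lemmas 1 and 2, every $w_T^\eta$ is therefore within $11\ln(eT)/K$ of $E$.

Gradient descent is monotone, and $\|w_T^\eta\|\le2$. Lemma 3 gives (3), at total cost $\tilde O(\Psi(K)+N/K)=\tilde O(\Phi)$. □

### A3. Tools for the lower bounds

Random hidden directions and thresholded chains are standard [21], as are smoothed maxima [22]. A cutoff with a convex penalty also appears in [23]. All functions below have locally Lipschitz gradients, and Hessian bounds are understood almost everywhere.

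Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $[-1/3,1/3]$. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

**Bounding the queries.** Translate $w_0$ to the origin. Suppose $f\ge0$ is convex and $L_0$-smooth, with a zero in the ball of radius $R$. For small $\delta>0$, put
$$\zeta(w)=1-\sigma\big(\delta\ln(\|w\|/R)\big),\qquad\tilde f=\zeta f+C\delta L_0(\|w\|-R)_+^2.$$
The function $\zeta$ varies only where $\|w\|\ge2R$. There, $f\le2L_0\|w\|^2$ and $\|\nabla f\|\le2L_0\|w\|$, while the $j$th derivative of $\zeta$ is $O(\delta/\|w\|^j)$ for $j=1,2$. So $\nabla^2(\zeta f)-\zeta\nabla^2f$ has norm $O(\delta L_0)$, and the penalty dominates it.

Hence $\tilde f$ is convex and $(1+O(\delta))L_0$-smooth. It equals $f$ on the ball of radius $R$, and it is a known function outside a bounded set. Elsewhere, one call to $f$ simulates one call to $\tilde f$.

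We apply this to every component, with $R$ large enough to contain the tuned run and to make the penalty exceed $2\varepsilon$ wherever $\zeta<1$. It therefore suffices to treat bounded queries and outputs, provided we leave one percent of slack in the smoothness constant.

**Hidden coordinates.** We write $w=(\text{public coordinates},\xi)$ with $\xi\in\mathbb R^{d'}$. The hidden coordinates are $\langle u_j,\xi\rangle$, for uniformly random orthonormal vectors $u_1,\dots,u_r$.

A *masked oracle* keeps a set of revealed indices. At each query it may enlarge this set, by a rule that does not inspect the unrevealed vectors. It then answers with those vectors replaced by zero.

Given the past and the revealed vectors, each unrevealed $u_j$ is uniform on a sphere in a subspace of dimension at least $d'-r$. Thus $\mathbb E\langle u_j,\xi\rangle^2\le\|\xi\|^2/(d'-r)$ for the next query. By Markov's inequality and a union bound, for any $\nu>0$ and large enough $d'$, the following has probability at least $0.99$:

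(M) At every query, and at the output, all coordinates unrevealed at that time have absolute value less than $\nu$.

**The final chain.** Let $z_1,\dots,z_Q$ be hidden coordinates, and put $\bar z=Q^{-1/2}\sum_iz_i$. Let $z_0$ be an affine function of one public coordinate, with slope at most $1$ in absolute value. For $\chi>0$, define the links
$$\ell_i=\tfrac12\big(z_{i-1}-z_i-\chi/(10Q)\big)_+^2,\qquad1\le i\le Q.$$
They have four properties.

- (C1) Any sum of distinct links is convex and $4$-smooth.
- (C2) All links and their gradients vanish when $z_0\le z_1=\dots=z_Q$.
- (C3) If $|z_i|<\chi/(20Q)$ for all $i>j$, then the links with $i\ge j+2$ vanish nearby.
- (C4) If $z_0\ge0.4\chi$ and $z_Q\le\chi/(10Q)$, then $\sum_i\ell_i\ge\chi^2/(50Q)$.

For (C4), the arguments of the links sum to at least $\chi/5$, and Cauchy-Schwarz applies.

### A4. Proof of Theorem 2

Normalize to $L=12$, $D=300$ and $\varepsilon=LD^2/N^2$. We choose small constants $c_1,c_2,c_3,c_4$ in that order, and then take the constant $C$ in the theorem large.

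**Step 1: construction.** With $K^*$ from (A.3), set
$$K=\lceil K^*\rceil,\quad T'=\lfloor c_3T\rfloor,\quad J=\min\{K,T'\},\quad M=\lfloor\sqrt{T'/J}\rfloor,\quad Q=\lfloor c_4\Phi\rfloor.$$
Choose $I\ge\min\{H,K\}/4$ steps $\eta_1,\dots,\eta_I$ in $\mathcal H\cap[1/(2L),1/L]$, pairwise at least $1/(KL)$ apart. By (A.3), we can ensure $1\le Q\le IJM$, and $KQ\le2c_4N$. Put
$$\lambda=\frac{10^{-3}}{JM^2},\quad\rho=\frac{c_1}K,\quad h=\frac\rho{\sqrt{JM}},\quad\tau=\frac h{4M},\quad\chi=\frac{c_2\rho}{40\sqrt Q}.$$
Then $h\tau K^2=250c_1^2\lambda$.

The public coordinates are $t$ and $x=(x_1,x_2)$. The hidden coordinates are $z$ and blocks $y_{sj}\in\mathbb R^M$, for $s\le I$ and $j\le J$. The starting point is $t=0$, $x=(1,0)$, $\xi=0$.

Let $\theta_s=L\eta_s/(1-\eta_s\lambda)$. These numbers are at least $1/K$ apart. Define the cells
$$\omega_{sj}(x)=\psi\big(K(x_2/x_1-\theta_s)\big)\,\psi\big(4J(x_1-\tfrac12)-j\big),$$
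extended by zero to $x_1\le0$. Their supports are disjoint and lie in $1/2<x_1\le5/6$. Since $J\le K$, their first and second derivatives are $O(K)$ and $O(K^2)$.

For $a\in\mathbb R^M$, define
$$\phi(a)=\max\Big\{\sum_lp_l(a_l-l\tau)-\tfrac12\|p\|^2:\ p\ge0,\ \sum_lp_l\le\tau/2\Big\}.$$
This function is nonnegative, convex and $1$-smooth. Its gradient is the maximizer,
$$p_l=(a_l-l\tau-\kappa)_+,\tag{A.4}$$
where $\kappa\ge0$, and $\kappa=0$ unless $\sum_lp_l=\tau/2$.

Draw $s^*$ uniformly from $\{1,\dots,I\}$, and put
$$S=\frac1{JM}\sum_{j,l}\sigma(e^9y_{s^*jl}/h),\qquad V=\frac\lambda2(\|x\|^2+\|\xi\|^2)-c_2\lambda\rho^2\sigma(S)\sin(\bar z/\rho).$$
We call the last term the *gate*. Let $\Theta$ vanish up to $\lambda/200$, with $\Theta'(u)=\min\{1,(u-\lambda/200)_+/\lambda^2\}$. With $z_0=\chi(1-4x_1)$, the hard function is
$$F=\tfrac12(t+2L^2)^2+\tfrac12(L+t-x_2)_+^2+\Theta(V)+\sum_{s,j}\phi\big(h\omega_{sj}(x)\mathbf1-y_{sj}\big)+\sum_i\ell_i.$$

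**Step 2: convexity and smoothness.** Since $JMh^2=\rho^2$, we have $\|\nabla S\|=O(1/\rho)$ and $\|\nabla^2S\|=O(1/\rho^2)$. For small $c_2$, the eigenvalues of $\nabla^2V$ therefore lie in $[\lambda/2,2\lambda]$. The gate vanishes near $\xi=0$, so
$$V\ge\tfrac\lambda2\|x\|^2,\qquad\lambda V\le\|\nabla V\|^2\le4\lambda V.\tag{A.5}$$
Where $\Theta''\ne0$, we have $V\le\lambda/100$. Hence $\Theta(V)$ is convex and $1$-smooth. Also,
$$x_1\ge0.15\quad\Longrightarrow\quad\Theta'(V)=1\ \text{ and }\ \Theta(V)\ge\lambda/1000.\tag{A.6}$$

The Hessian of the sum over cells has a positive semidefinite part of norm at most $2$, because $\sqrt M\,hK\le c_1$. The remaining part has norm $O(h\tau K^2)\le\lambda/4$ and is supported where $x_1>1/2$. There it is dominated by $\nabla^2V$.

Thus $F$ is convex and $11$-smooth. It is nonnegative, and it vanishes at $t=-2L^2$, $x=0$, $y=0$, $z=\chi\mathbf1$. This point is within $D$ of the start.

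**Step 3: the run with $\eta=\eta_{s^*}$.** The first step gives $t\le-L$ and $x=(1-\eta\lambda,\eta L)$, so $x_2/x_1=\theta_{s^*}$. Afterwards the second term of $F$ is inactive as long as $x_2\ge0$, and $t$ converges geometrically to $-2L^2$.

We verify the following invariants by induction.

- $|x_2/x_1-\theta_{s^*}|\le1/(4K)$ and $x_1\ge0.04$.
- $0\le y_{s^*jl}\le h$, and all other blocks vanish.
- $z_1=\dots=z_Q$, $0\le\bar z\le c_2\rho$, and $z_0\le z_1$.

Put $\alpha=\eta\lambda\Theta'(V)$, and let $p$ collect the maximizers (A.4). Under the invariants, a step reads
$$x^+=(1-\alpha)x+\delta_x,\qquad y^+=(1-\alpha)y+\eta p+\delta_y,$$
$$\bar z^+=(1-\alpha)\bar z+\alpha c_2\rho\,\sigma(S)\cos(\bar z/\rho).$$
Here $\|\delta_x\|=O(c_1^2\eta\lambda/K)$, and $\delta_x=0$ when $x_1\le1/2$. The entries of $\delta_y$ lie in $[0,h/4]$. They vanish except at coordinates $y_{s^*jl}\le e^{-9}h$. Since $p_l\le\min\{\tau/2,(h-y_l)_+\}$, the bounds on $y$ and $\bar z$ are preserved.

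While $x_1\ge1/4$, each step decreases $x_1$ by between $\eta\lambda/8$ and $2\eta\lambda$. There are at most $7/(\eta\lambda)$ such steps. The slope $x_2/x_1$ therefore changes by $O(c_1^2/K)\le1/(4K)$ in total, and it is constant afterwards. During these steps $z_0\le0\le z_1$.

The run spends at least $1/(16J\eta\lambda)-1>16M^2/\eta$ consecutive steps in each region where $\omega_{s^*j}=1$. Suppose that at such a step some coordinate of $y_{s^*j}$ is below $h/2$. Then (A.4) forces $\sum_lp_l=\tau/2$, so the sum of the block increases by at least
$$\eta(\tau/2-\lambda Mh)\ge\eta h/(16M).$$
This sum never exceeds $Mh$. Hence at some step all coordinates of the block are at least $h/2$. They subsequently lose at most a factor $e^8$ before $x_1$ falls below $1/4$. Consequently $S=1$ throughout $1/4\le x_1\le1/2$.

In that range, $\bar z^+\ge(1-\alpha)\bar z+\alpha c_2\rho/2$, and the product of the factors $1-\alpha$ is below $0.6$. So $\bar z\ge c_2\rho/5$ when $x_1$ first falls below $1/4$.

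Since $V\le\frac\lambda2(3x_1^2+2\rho^2)$, we have $\alpha=0$ whenever $x_1\le0.05$. This preserves $x_1\ge0.04$. From now on $\bar z/x_1$ does not decrease, so $\bar z\ge c_2\rho/40$. Therefore $z_1\ge\chi\ge z_0$, which completes the induction.

Once $x_1<1/4$, the cell terms and links vanish. As long as $E=V-\lambda/200$ is positive, the descent lemma and (A.5) give
$$E^+\le E-\frac\eta{400}\min\{\lambda^2,E\}.$$
Initially $E\le\lambda$, and always $\Theta(V)\le E_+$. Hence $F\le\varepsilon$ after $O(1/\lambda+\ln N)$ steps. This is at most $T$ when $c_3$ is small and $C$ is large.

**Step 4: every algorithm is slow.** Consider at most $Q/8$ queries to a masked oracle that omits the gate. At each query it reveals the next coordinate of $z$. If $x$ lies in the support of $\omega_{sj}$, it also reveals the next coordinate of $y_{sj}$. Take
$$\nu=\min\{\tau/4,\ e^{-9}h/2,\ \chi/(20Q)\}.$$

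On the event (M), no other unrevealed coordinate affects the cell terms or the links. For the links this is (C3). In a block with $\omega_{sj}(x)=0$, every unrevealed index has $a_l-l\tau<0$, so $p_l=0$. In the remaining block, let $l_0$ be the first unrevealed index. For $l>l_0$,
$$a_l-l\tau<a_{l_0}-l_0\tau-\tau/2\le\kappa,$$
so again $p_l=0$. These statements hold on the whole box specified by (M), so masking changes neither values nor gradients.

The masked transcript is independent of $s^*$. It reveals at most $IJM/8$ coordinates of $y$. With probability at least $3/4$, fewer than half of the coordinates $y_{s^*jl}$ are revealed. In that case (M) gives $S<1/2$ at every query, so omitting the gate also changes nothing.

Thus, with probability at least $0.74$, the true and masked runs agree and the output has $|z_Q|<\nu$. Applying (A.6) if $x_1\ge0.15$, and (C4) otherwise, gives
$$F(\hat w)\ge\min\Big\{\frac\lambda{1000},\ \frac{c_1^2c_2^2}{80000\,K^2Q^2}\Big\}>2\varepsilon.$$
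The last inequality holds for small $c_3$ and $c_4$, because $JM^2\le c_3N^2$ and $KQ\le2c_4N$. The tuned run has value at most $\varepsilon$, so (3) fails. Averaging over the random problem gives $\mathcal Q>Q/8$. □

### A5. Proof of Theorem 3

Normalize to $L=1$, $D=2$ and $\varepsilon=4/N^2$. Set
$$P=\lceil20\ln N\rceil,\quad T_0=10+4P,\quad\lambda=\frac1{10(T_0+1)^2},\quad T_1=\lceil2\lambda^{-1}\ln N\rceil.$$
For large $N$, we have $T_0\le100\ln N$ and $T_1\le T$. With small constants $c_1,c_2$, put
$$\varrho_0=c_1\lambda^{3/2},\quad A=\frac{\varrho_0}{T_1+2},\quad Q=\Big\lfloor\frac{c_2AN}{\sqrt n}\Big\rfloor,\quad\chi=\frac A{2\sqrt Q}.$$
Then $A=\Theta(\ln^{-6}N)$, and the assumption on $n$ ensures $Q\ge1$.

Let $K=\max\{1,\lfloor\min\{\lambda H/64,nQ\}\rfloor\}\le N^2$. Choose $\eta_1,\dots,\eta_K$ in $\mathcal H\cap[1-\lambda/32,1]$, pairwise at least $\lambda/(64K)$ apart.

**Step 1: a clock.** Run (2) on $\frac\lambda2t_+^2$ from $t=1$, with $\eta\in[1-\lambda/32,1]$. Write $t_k$ and $t_k'$ for the two sequences. Both are nonincreasing, and $t_k'\le t_k$. The speed $t_{k-1}-t_k$ increases by at most $\lambda$ per step. Hence, for $k\le T_0$,
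$$t_k'\ge1-\lambda(T_0+1)^2=0.9,\qquad t_k'-t_{k+1}'\ge\lambda/2.$$
Let $\Delta=\max_{k\le T_0}|t_k'(\eta)-t_k'(1)|$. The same summation gives $\Delta\le(1-\eta+\Delta)/10$, so $\Delta\le\lambda/32$.

Since $(t_k)_+\le(1-\eta\lambda)^k$, the first index $k^*$ with $t_{k^*}\le1/N$ satisfies $T_0<k^*\le T_1$. Reaching speed $u$ requires a distance of at least $u^2/(2\lambda)$. Thus all clock values up to the computation of $t_{k^*}$ are at least $-\sqrt{2\lambda}-\lambda\ge-1/20$.

**Step 2: construction.** Let $\mathcal R=\{1\}\cup\{10+4j:0\le j<P\}$, and define
$$\varrho(t)=\varrho_0\Big(1-\sum_{k\in\mathcal R}\psi\big(4(t-t_k'(1))/\lambda\big)\Big),\qquad\Lambda(u)=\int_0^u\min\{\varrho_0,r_+\}\,dr.$$
By Step 1, $\varrho\ge0$. For every $\eta$ in our window, $\varrho$ is locally $0$ at $t_k'$ when $k\in\mathcal R$, and locally $\varrho_0$ otherwise.

The points $t_1'(\eta_s)=1-(1+\beta_0)\eta_s\lambda$ are at least $\delta=\lambda^2/(64K)$ apart. Draw $s$ uniformly from $\{1,\dots,K\}$, and define the *signal*
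$$W(t,\xi)=-\mu_s\,\psi\big((t-t_1'(\eta_s))/\delta\big)\,\psi(\|\xi\|/\delta)\,\bar z.$$
Step 3 will choose $\mu_s$ with $|\mu_s|\le c\lambda\delta$.

Put $z_0=\chi(1-20t)$. Assign each link $j$ to an independent uniform component $i_j$, and let
$$f_i=\frac\lambda2t_+^2+0.98\,\Lambda\big(\|\xi\|-\varrho(t)\big)+W+10^{-3}\sum_{j:\,i_j=i}\ell_j.$$
The starting point is $t=1$, $\xi=0$.

The Hessian of $\Lambda(\|\xi\|-\varrho(t))$ is a positive semidefinite matrix of norm at most $1+\varrho'^2$, minus $\Lambda'\varrho''$ in the $(t,t)$ entry. Both $\varrho'^2$ and $|\Lambda'\varrho''|$ are $O(\varrho_0^2/\lambda^2)\le\lambda/4$, and they vanish for $t\le0$.

On the support of $W$, the first two terms of $f_i$ have Hessian $\operatorname{diag}(\lambda,0.98\,\mathrm{Id})$. There, $\|\nabla^2W\|=O(|\mu_s|/\delta)\le\lambda/4$. Hence each $f_i$ is convex and $0.99$-smooth.

The first three terms sum to at least $\lambda t_+^2/4$. Every $f_i$ vanishes at $t=0$, $z=\chi\mathbf1$, which is within $D$ of the start.

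**Step 3: the run with $\eta=\eta_s$.** Omit the links for the moment. All components then agree, so $G_k=\nabla F(v_k)$. The coordinate $t$ follows the clock exactly, and $\xi$ stays on the line where $z_1=\dots=z_Q$. Let $a_k$ and $a_k'$ be the values of $\bar z$ at $w_k$ and $v_k$.

The signal acts only at step $1$, where it gives $a_2=\eta\mu_s$. For $k\ge2$,
$$a_{k+1}=\begin{cases}(1-0.98\eta)\,a_k',&k\in\mathcal R,\\a_k',&k\notin\mathcal R.\end{cases}$$
At $k=10$, we have $|a_k|\ge\eta|\mu_s|$ and $a_k'/a_k\in[1,2]$. Whenever this ratio condition holds at an index $k\in\mathcal R$, we get $a_{k+1}=ra_k$ with $0\le r\le0.06$. Three free steps follow, so
$$\frac{a_{k+4}}{a_k}=r-(1-r)(\beta_k+\beta_k\beta_{k+1}+\beta_k\beta_{k+1}\beta_{k+2})\le0.06-0.94\cdot\frac{38}{27}<-\frac54.$$
The same calculation shows that $a_{k+3}$ lies between $0$ and $a_{k+4}$. The ratio condition therefore holds again at $k+4$. It also shows that $|a_{k+j}|\le|a_{k+4}|$ for $0\le j\le4$.

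By linearity, we can choose $\mu_s$ so that $a_{T_0}=A$. For large $N$, this choice satisfies
$$|\mu_s|\le2(4/5)^P\le2N^{-4}\le c\lambda\delta.$$
Up to $T_0$, we have $|a_k|,|a_k'|\le2A$. From $T_0$ to $T_1$, both lie in $[A,\varrho_0]$. Thus $\|\xi\|\le\varrho_0$ throughout, which justifies the recurrence.

Now restore the links. Up to $T_0$, we have $z_0\le-17\chi$ and $z_1\ge-4\chi$. From then until $w_{k^*}$, we have $z_0\le2\chi\le z_1$. By (C2), the links are inactive at every iterate and every possible snapshot. The run is therefore unchanged for all mini-batches, and $F(w_{k^*})\le\lambda/(2N^2)\le\varepsilon$.

**Step 4: every algorithm is slow.** Consider at most $K/16\le nQ/16$ queries to a masked oracle that omits $W$. When $z_1,\dots,z_j$ are revealed, it reveals $z_{j+1}$ exactly when component $i_{j+1}$ is queried. Take $\nu=\chi/(20Q)$. By (C3), its answers are correct on the event (M), unless a query meets the support of $W$.

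The masked transcript is independent of $s$, and the $K$ possible supports are disjoint. The correct support is therefore met with probability at most $1/16$.

Given the past, the next index $i_{j+1}$ is found within $n/8$ queries with probability at most $1/8$. Revealing all $Q$ coordinates in $nQ/16$ queries requires this for at least half of the indices. By Markov's inequality, that has probability at most $1/4$.

Thus, with probability greater than $2/3$, the true and masked runs agree and the output has $|z_Q|<\nu$. If $t>0.03$, then $F(\hat w)\ge c\lambda>2\varepsilon$. Otherwise (C4) gives
$$F(\hat w)\ge\frac{10^{-3}A^2}{200\,nQ^2}>2\varepsilon$$
for small $c_2$. Hence $\mathcal Q>K/16\ge c\min\{H,\sqrt nN\}/\ln^6N$. The matching upper bound for $H=\infty$ was recalled in Section 2. □
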